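# Lower bounds for *k*-nearest neighbor density estimation in stationary point patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** Density estimation; High-dimensional data; Nearest neighbor method; Stationary point process

**Abstract**

For Poisson event locations, the *k*-nearest neighbor density estimate is unbiased, and combining it with lower orders does not reduce its variance. This paper studies how far these facts extend to arbitrary stationary patterns in $R^d$. The ratio of the mean of the estimate to the true density always exceeds $1/2$. Its infimum is $\log 2$ on the line for every $k\ge2$, and $0.6461\ldots$ in the plane for $k=2$, but it tends to one as $d\to\infty$, uniformly in $k$. An explicit convex combination of orders up to $k$ has ratio at least $1-O(k^{-1}\log k)$ in every dimension. Finally, if the estimates of finitely many fixed orders are asymptotically unbiased as $d\to\infty$, no combination of them with bounded weights summing to one has a smaller limiting variance than the last term has for Poisson events.

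## 1. Introduction

The distance from a sampling point to its $k$th nearest event has long been used to estimate density. For a Poisson pattern, $k-1$ divided by the volume of the nearest neighbor ball is unbiased (e.g. Pollard, 1971). Kung et al. (2012) obtained the limiting covariances of these estimates for independent samples. They concluded that the best unbiased linear combination is its last term, with relative variance $1/(k-2)$. Other results on weights and convergence rates (e.g. Bhattacharya and Mack, 1987; Biau et al., 2011; Zhao and Lai, 2022) also assume independence.

In practice, event locations are often regular or clustered. Eberhardt (1967), Persson (1971) and Diggle (1975) examined distance estimates under particular models of this kind, and Kleinn and Vilčko (2006) restored unbiasedness by mapping further events. The closest bounds for *all* configurations that we know come from outside statistics. Sadov (2016) proved the lower bound $\log 2$ for normalized cyclic sums of Diananda type, a close relative of our bound on the line. Cohn and de Courcy-Ireland (2018) showed that, for sufficiently wide Gaussian potentials, no configuration has asymptotically lower energy than a random one in high dimensions. Their method treats sums over pairs of points, and a nearest neighbor estimate is not such a sum.

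It thus appears to be unknown how far an arrangement of events can lower the mean of the estimate, or lower its variance while keeping it unbiased. In Section 2, we bound the mean over all stationary patterns and show that downward bias vanishes in high dimensions, uniformly in $k$. We then construct a combination whose downward bias is small for large $k$ in every dimension. We also show that, for fixed asymptotically unbiased orders and bounded weights, no pattern improves on the variance $1/(k-2)$ as $d\to\infty$. Section 3 gives examples showing which bounds are sharp. The final section lists what remains open.

## 2. Density estimation for stationary patterns

By a *pattern* we mean a simple, stationary, almost surely nonempty point process in $R^d$ with density (intensity) $0<\lambda<\infty$. Any periodic set seen from a uniformly chosen point is an example. Let $s_1,s_2,\ldots$ be the events in order of their distances $D_j=\|s_j\|$ from the origin. Ties have probability zero by stationarity. Let $C_d$ be the volume of the unit ball, and for $k\ge 2$ and $i<k$ define

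$$V_j=C_dD_j^d,\qquad U_k^*=(k-1)/V_k,\qquad q_{ik}=\langle s_i,s_k\rangle/D_k^2\in[-1,1].$$

Here $U_k^*$ is the statistic of Kung et al. (2012), scaled to estimate the number of events per unit volume. For a Poisson pattern, $U_k^*/\lambda$ is distributed as $Z_k=(k-1)/\Gamma_k$, where $\Gamma_k\sim\mathrm{Gamma}(k,1)$, and their limiting moments are exact:

$$EU_k^*=\lambda,\qquad \mathrm{cov}(U_j^*,U_k^*)=\lambda^2/(k-2),\quad 3\le j\le k. \tag{1}$$

Let $b_{d,k}$ be the infimum of $EU_k^*/\lambda$ over all patterns in $R^d$. By scaling, we take $\lambda=1$ unless it is displayed.

Our basic device is to move the sampling point along a ray from a typical event. Let $E^0$ denote expectation under the Palm distribution, which has an event at $0$, together with an independent uniform unit vector $\theta$. Let $\rho_k(t)$ be the distance from $t\theta$ to its $(k-1)$th nearest event other than $0$. Put

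$$v=C_dt^d,\qquad W_k(v)=C_d\rho_k(t)^d,\qquad \kappa_k(v)=\frac{vW_k'(v)}{W_k(v)}=\frac{t\rho_k'(t)}{\rho_k(t)}.$$

Since $\rho_k$ is 1-Lipschitz and $\rho_k(0)>0$, the set $\{v:v<W_k(v)\}$ is an interval $[0,R_k)$, and $0<R_2\le R_3\le\cdots$.

Apart from ties, $v<R_k$ means that $0$ is among the $k-1$ events nearest to $t\theta$. In that case, $W_l(v)$ is the volume $V_l$ seen from $t\theta$ for each $l\ge k$. Also, if $z$ is the $k$th nearest event, then $\kappa_k(v)=\langle -t\theta,z-t\theta\rangle/\rho_k(t)^2$, which is the corresponding $q_{ik}$.

The refined Campbell theorem (Last and Penrose, 2018, Chapter 9) states that $E\sum_{y\in\xi}F(y,\xi-y)=\int E^0F(y,\xi)\,dy$ for a pattern $\xi$ of unit density and measurable $F\ge0$. In polar coordinates it gives, for nonnegative $F$ and $l\ge k\ge2$,

$$E\sum_{i<k}F(q_{ik},V_k,V_l)=E^0\int_0^{R_k}F(\kappa_k,W_k,W_l)\,dv, \tag{2}$$

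$$EF(V_k)=E^0\int_{R_k}^{R_{k+1}}F(v)\,dv. \tag{3}$$

Taking $F=1$ in (2) gives $E^0R_k=k-1$. Hence $R_k<\infty$ and $W_k(R_k)=R_k$ almost surely. The ratio $v/W_k$ has derivative $(1-\kappa_k)/W_k$ and increases from $0$ to $1$ on $[0,R_k]$. So (2) yields

$$EJ_k=1,\qquad\text{where}\quad J_k=\sum_{i<k}\frac{1-q_{ik}}{V_k}=U_k^*-\sum_{i<k}\frac{q_{ik}}{V_k}. \tag{4}$$

**Theorem 1.** *For all $d\ge1$ and $k\ge2$,*

$$b_{d,k}\ge d\int_0^1\frac{u^{d-1}}{1+u}\,du>\frac12 .$$

**Proof.** On $[0,R_k]$ put $u=t/\rho_k(t)$, so that $u^d=v/W_k$. Since $|\rho_k'|\le1$, we have $1-\kappa_k\le1+u$, and therefore $1/W_k\ge (v/W_k)'/(1+u)$. Integrate over $[0,R_k]$ and use $EU_k^*=E^0\int_0^{R_k}dv/W_k$, which follows from (2). □

The bound equals $\log2$ for $d=1$ and $2-2\log2$ for $d=2$. For the second neighbor in the plane, it can be made sharp by combining convexity with a count of sides, in the manner of Fejes Tóth (1953).

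**Theorem 2.** *We have*

$$b_{2,2}=h:=\frac{12}{\pi}\int_0^{\pi/6}\log\frac{\cos\beta}{\sin(\pi/6+\beta)}\,d\beta=0.6461\ldots,$$

*and the infimum is attained by the triangular lattice.*

**Proof.** The Voronoi cell of $0$ has mean area $E^0R_2=1$. It is convex with nonempty interior, so it is almost surely a bounded polygon, with $n$ sides, say.

Give each pair consisting of a cell and one of its vertices the exterior angle of the cell there. These angles sum to $2\pi$ over a cell, and to $(j-2)\pi\ge j\pi/3$ over a vertex shared by $j\ge3$ cells. By stationarity, a nonnegative weight on the pairs has the same mean total per unit area whether we count by events or by vertices. Hence $E^0n\le6$.

Suppose that the ray leaves the cell through the bisector of $0$ and $z$, and makes an angle $\alpha$ with $z$. Then $\rho_2(t)\le\|z-t\theta\|$, and the substitution $t=\tau\|z\|/(2\cos\alpha)$ gives

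$$\int_0^{R_2}\frac{dv}{W_2}\ge g(\alpha):=\int_0^1\frac{2\tau\,d\tau}{4(1-\tau)\cos^2\alpha+\tau^2}.$$

The function $g$ is even and increases with $|\alpha|<\pi/2$. Thus a side subtending an angle $2\phi$ contributes at least $G(\phi)/\pi$ to the average over $\theta$, where $G(\phi)=\int_0^\phi g$.

Since $G$ is convex and $G(0)=0$, its tangent at $\pi/6$ is $g(\pi/6)\phi-a$ with $a\ge0$. The half-angles $\phi$ sum to $\pi$, so

$$EU_2^*\ge g(\pi/6)-aE^0n/\pi\ge(6/\pi)G(\pi/6).$$

Every step is an equality for the triangular lattice.

It remains to evaluate $G$. For $\|z\|=1$, $G(\phi)$ is the integral of $2\|x-z\|^{-2}$ over a triangle with angle $\phi$ at $0$ and a right angle at $z/2$. A ray from $z$ at angle $\beta\in(0,\phi)$ to $-z$ enters this triangle at distance $1/(2\cos\beta)$ and leaves it at distance $\sin\phi/\sin(\phi+\beta)$. Hence $G(\phi)=2\int_0^\phi\log\{2\sin\phi\cos\beta/\sin(\phi+\beta)\}\,d\beta$, which gives $h$. □

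The bound in Theorem 1 decreases to $1/2$ as $d$ grows, but the true constant behaves differently. By (4), downward bias requires two neighbors to be seen at an obtuse angle. The next lemma shows that markedly obtuse angles are rare in high dimensions, even when summed over all scales. It is analogous to the positivity principle for overlaps in spin glasses (Talagrand, 2003).

**Lemma 1.** *Let $9/d\le\delta<1$. Let $O_r$ be the event that the pattern has points $y,z$ with $\|y\|,\|z\|\le r$ and $\langle y,z\rangle\le-\delta r^2$. For every pattern,*

$$\int_0^\infty\frac{P(O_r)}{C_dr^{d+1}}\,dr\le\lambda\eta,\qquad \eta=17\sqrt d\,\log(8d)\,e^{-d\delta^2/16}.$$

**Proof.** For a finite set $S$ and $0<\gamma<1$, let $\Lambda(S,r,\gamma)$ be the set of $x$ for which some $y,z\in S$ satisfy $\|y-x\|,\|z-x\|\le r$ and $\langle y-x,z-x\rangle\le-\gamma r^2$. We first show that

$$\mathrm{vol}\,\Lambda(S,r,\gamma)\le3\sqrt d\,|S|\,C_dr^d(1-\gamma^2)^{d/4}. \tag{5}$$

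By scaling, take $r=1$. Put $u=(1-\gamma)/(2d)$ and $w=(1+\gamma)/(2d)$. For $x,y,z$ as above, write $m=(y+z)/2$ and $a=\|y-z\|/2$. Then

$$\frac{\|x-m\|^2}{2u}+\frac{a^2}{2w}=d\,\frac{\|y-x\|^2+\|z-x\|^2+2\gamma\langle y-x,z-x\rangle}{2(1-\gamma^2)}\le d.$$

Hence $1_\Lambda(x)\le\sum_{y,z\in S}\exp\{d-\|x-m\|^2/(2u)-a^2/(2w)\}$ for all $x$. Let $p$ be the convolution of $1_\Lambda$ with the $N(0,(w-u)I)$ density. Convolving the right side as well, and using $\|x-m\|^2+a^2=(\|x-y\|^2+\|x-z\|^2)/2$, we get

$$p(x)\le e^d(u/w)^{d/2}\Big\{\sum_{y\in S}e^{-\|x-y\|^2/(4w)}\Big\}^2.$$

Since $p\le1$,

$$\mathrm{vol}\,\Lambda=\int p\le\int\sqrt p\le|S|(2\pi e/d)^{d/2}(1-\gamma^2)^{d/4}.$$

Stirling's formula gives $(2\pi e/d)^{d/2}\le3\sqrt d\,C_d$, which proves (5).

To sum over scales, we use the farthest-point ordering of Gonzalez (1985). List $S$ so that each point is as far as possible from the set of its predecessors, and label it by that distance $\ell$. The first point has label $\infty$. For every $t>0$, the points with $\ell>t$ are more than $t$ apart, and each point of $S$ is within $t$ of one of them.

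Given $r$, call a point *fine* if $r/d<\ell\le8r$ and *coarse* if $\ell>8r$. Let $S_r$ consist of the fine points and the coarse points within $4r$ of a fine point. A fine point has at most one coarse point within $4r$, so $|S_r|$ is at most twice the number of fine points. A point is fine only when $\ell/8\le r<d\ell$. Therefore

$$\int_0^\infty|S_r|\,\frac{dr}r\le2|S|\log(8d).$$

Let $x\in\Lambda(S,r,\delta)$, with witnesses $y,z$. Move these by at most $r/d$ to points $y',z'$ with labels above $r/d$. Both lie within $r'=(1+1/d)r$ of $x$. Since $\delta\ge9/d$,

$$\langle y'-x,z'-x\rangle\le-(\delta-3/d)r^2\le-\delta r'^2/2 .$$

In particular, $y'\ne z'$. As they are at most $4r$ apart, one of them is fine and both belong to $S_r$. Thus $\Lambda(S,r,\delta)\subset\Lambda(S_r,r',\delta/2)$. By (5), $r'^d\le er^d$ and $6e<17$,

$$\int_0^\infty\frac{\mathrm{vol}\,\Lambda(S,r,\delta)}{C_dr^{d+1}}\,dr\le\eta|S|.$$

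Finally, let $S$ be the set of events within distance $r_0$ of a cube $Q$. For $r\le r_0$, stationarity gives $E\,\mathrm{vol}\,\Lambda(S,r,\delta)\ge P(O_r)\,\mathrm{vol}\,Q$. Take expectations, divide by $\mathrm{vol}\,Q$, and let first $Q$ and then $r_0$ grow to infinity. □

Write $q^-=\max(-q,0)$ and $\varepsilon_l=E\sum_{i<l}q_{il}^-/V_l$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $k\ge2$,*

$$1-C\sqrt{(\log d)/d}\le b_{d,k}\le1 .$$

*Moreover, for each fixed $l\ge2$, $\varepsilon_l\to0$ as $d\to\infty$, uniformly over patterns of unit density.*

**Proof.** The upper bound follows from (1). For the rest, we may assume that $d$ is large. Take $\delta=8\sqrt{(\log d)/d}$ and put $\beta_l=E\sum_{i<l}1\{q_{il}<-2\delta\}/V_l$. On $[-1,1]$ we have $q^-\le2\delta(1-q)+1\{q<-2\delta\}$. So (4) gives

$$\varepsilon_l\le2\delta+\beta_l,\qquad EU_l^*\ge1-\varepsilon_l. \tag{6}$$

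We bound the $\beta_l$ by random sampling, as in Clarkson and Shor (1989). For an integer $L\ge2$, retain each event independently with probability $1/L$. The probability that a given pair $s_i,s_l$, $i<l\le L$, are the only survivors among $s_1,\ldots,s_L$ is at least $1/(eL^2)$. These outcomes are disjoint for different pairs.

If also $q_{il}<-2\delta$, the thinned pattern satisfies $O_r$ for $D_l\le r\le2^{1/d}D_l$. The integral of $1/(C_dr^{d+1})$ over this range is $1/(2dV_l)$. Applying Lemma 1 to the thinned pattern, whose density is $1/L$, we obtain

$$\sum_{l=2}^L\beta_l\le2edL\eta\le L/d^2. \tag{7}$$

The last step holds for all $d$ beyond an absolute constant, because $e^{-d\delta^2/16}=d^{-4}$. By (6) and (7), $\varepsilon_l\le2\delta+l/d^2\to0$ for fixed $l$.

For arbitrary $k$, take $L=k+\lfloor k/d\rfloor\le2k$. There are more than $k/d$ orders $l$ in $[k,L]$, so by (7) one of them has $\beta_l\le2/d$. For this order, $U_k^*\ge(k-1)U_l^*/(l-1)\ge U_l^*/(1+2/d)$. Then (6) gives $EU_k^*\ge1-2\delta-4/d$. □

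We next turn to linear combinations. Let $T=\sum_{j=3}^k\omega_jU_j^*$ with $\sum\omega_j=1$, and put $\Omega_j=\omega_3+\cdots+\omega_j$. For a Poisson pattern, (1) gives

$$\mathrm{var}(T)=\frac1{k-2}+\sum_{j=3}^{k-1}\frac{\Omega_j^2}{(j-1)(j-2)}. \tag{8}$$

The lower orders thus add variance. In return, they can remove almost all downward bias in every dimension.

**Theorem 4.** *Let $k\ge3$, and let $\omega_j$ be proportional to $a_j$, where $a_3=9/4$ and $a_j=(2j-1)/(2j-2)$ for $4\le j\le k$. For every $d$ and every pattern,*

$$\frac{ET}{\lambda}\ge\frac{k-2}{k-1+\frac12\log k}.$$

*For a Poisson pattern, $T$ is unbiased and $\mathrm{var}(T)\sim2\lambda^2/k$ as $k\to\infty$.*

**Proof.** Put $\Sigma_j=s_1+\cdots+s_j$. By the definition of $J_j$,

$$U_j^*+\frac1{2V_j}-J_j=\frac{\|\Sigma_j\|^2-\|\Sigma_{j-1}\|^2}{2V_jD_j^2}.$$

The denominators increase with $j$. By summation by parts, the sum over $3\le j\le k$ is therefore at least $-\|\Sigma_2\|^2/(2V_3D_3^2)\ge-2/V_3=-U_3^*$. This says that $\sum a_jU_j^*\ge\sum J_j$. The right side has mean $k-2$ by (4), and $\sum a_j\le k-1+\frac12\log k$.

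The variance follows from (8), since $\Omega_j=\{j+O(\log j)\}/\{k+O(\log k)\}$. □

It remains to ask whether a well-arranged pattern can reduce the variance. In the next two theorems, an arbitrary pattern of unit density is chosen in each dimension, and limits are taken as $d\to\infty$.

**Theorem 5.** *For fixed $k\ge2$ and $a>0$, $\ \liminf E(U_k^*-a)_+\ge E(Z_k-a)_+$.*

**Proof.** Let $\phi\ge0$ be nondecreasing and 1-Lipschitz on $(0,\infty)$. Almost everywhere on $(0,R_k)$, the derivative of $v\phi(1/W_k)$ is at most $\phi(1/W_k)+\kappa_k^-/W_k$. Integrating and using (2) gives

$$(k-1)E\phi(1/V_k)\ge E^0\{R_k\phi(1/R_k)\}-\varepsilon_k. \tag{9}$$

Put $H_k(u)=E^0(1-R_k/u)_+$ for $u>0$. With $\phi(x)=(x-1/u)_+$, (9) becomes

$$E\{U_k^*-(k-1)/u\}_+\ge H_k(u)-\varepsilon_k. \tag{10}$$

Let $B_j\sim\mathrm{Beta}(j,1)$, $j\ge1$, be independent of each other and of everything else. For $j=k-1$, put $\Psi(v)=E(1-B_jv/u)_+$ and $\psi=-\Psi'$. Direct calculation gives

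$$\psi(v)=\frac{j}{(j+1)u}\min\{1,(u/v)^{j+1}\},\qquad \Psi(v)-\frac{v\psi(v)}j=(1-v/u)_+ .$$

The function $\phi(x)=\psi(1/x)/j$ is admissible in (9). Also, $E\psi(V_k)=E^0\{\Psi(R_k)-\Psi(R_{k+1})\}$ by (3). Hence, for all $u>0$ and $k\ge2$,

$$H_k(u)\ge E^0\Psi(R_{k+1})-\varepsilon_k=EH_{k+1}(u/B_{k-1})-\varepsilon_k .$$

Apply this at the orders $k,\ldots,n$. Since $E^0R_{n+1}=n$, Jensen's inequality gives $H_{n+1}(t)\ge(1-n/t)_+$, and so

$$H_k(u)\ge E(1-nB_{k-1}\cdots B_{n-1}/u)_+-\sum_{l=k}^n\varepsilon_l .$$

The product has the $\mathrm{Beta}(k-1,n-k+1)$ distribution, so $n$ times the product converges in law to $\Gamma_{k-1}$. Let $d\to\infty$, using Theorem 3, and then let $n\to\infty$. We get

$$\liminf H_k(u)\ge E(1-\Gamma_{k-1}/u)_+=E\{Z_k-(k-1)/u\}_+ .$$

Now take $u=(k-1)/a$ in (10). □

Theorem 5 concerns a single order. To handle signed combinations, we show that unbiasedness itself forces the differences $U_j^*-U_k^*$ to be asymptotically uncorrelated with every truncation of $U_k^*$. This takes the place of the covariance formula in (1).

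**Theorem 6.** *Fix $2\le k_1<\cdots<k_m=k$ with $k\ge3$, and assume that $EU_{k_i}^*\to1$ for every $i$. Let $T=\sum_i\omega_iU_{k_i}^*$, where the nonrandom real weights sum to one and remain bounded as $d\to\infty$. Then*

$$\liminf\mathrm{var}(T)\ge\frac1{k-2}.$$

*Equality holds for the Poisson pattern and $T=U_k^*$.*

**Proof.** Let $j$ be one of $k_1,\ldots,k_m$, and put $A_j=\int_0^{R_j}|\kappa_j|\,dv/W_j$. By (2), (4) and Theorem 3,

$$E^0A_j=(EU_j^*-1)+2\varepsilon_j\to0.$$

Since $(1/W_j)'=-\kappa_j/(vW_j)$ and $W_j(R_j)=R_j$,

$$|1/W_j(v)-1/R_j|\le A_j/v,\qquad0<v\le R_j. \tag{11}$$

Also, (3) gives $E^0\log(R_k/R_j)=\sum_{i=j}^{k-1}E(1/V_i)\le kEU_j^*$. So $R_k/R_j\ge1$ is bounded in probability.

Fix $K>0$ and put $\chi(x)=\min(x,K)$. We claim that

$$E\{U_j^*\chi(U_k^*)\}-E^0\chi\{(k-1)/R_k\}\to0. \tag{12}$$

By (2), the first term equals $E^0\int_0^{R_j}\chi\{(k-1)/W_k\}\,dv/W_j$. Replacing $dv/W_j$ by the probability measure $(1-\kappa_j)\,dv/W_j$ changes the integral by at most $KA_j$. For $0<\tau<1$, this measure gives $[0,\tau R_j]$ the mass $\tau R_j/W_j(\tau R_j)$, which is at most $\tau+A_j$ by (11).

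On the rest of the interval, use $|\chi(x)-\chi(x')|\le K\min(1,|x/x'-1|)$ for $x,x'>0$, together with (11) at the order $k$. The absolute value of the left side of (12) is then at most

$$KE^0\Big[2A_j+\tau+\min\Big\{1,\frac{A_kR_k}{\tau R_j}\Big\}\Big].$$

This tends to $K\tau$, and $\tau$ is arbitrary, so (12) holds.

The second term in (12) does not depend on $j$. As the weights are bounded and sum to one, $E\{(T-U_k^*)\chi(U_k^*)\}\to0$. We also have $E(T-U_k^*)\to0$.

Now let $\Phi(x)=1-2x+2\int_0^K(x-a)_+\,da$. This function is convex and is at most $(x-1)^2$ on the whole line. For $x\ge0$, its derivative is $2\chi(x)-2$. Therefore

$$E(T-1)^2\ge E\Phi(U_k^*)+E\{\Phi'(U_k^*)(T-U_k^*)\}=E\Phi(U_k^*)+o(1).$$

By Theorem 5, Fatou's lemma and $EU_k^*\to1$, we have $\liminf E\Phi(U_k^*)\ge E\Phi(Z_k)$. As $K\to\infty$, the right side increases to $\mathrm{var}(Z_k)=1/(k-2)$. Since $ET\to1$, the bound follows. The equality statement is (1). □

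## 3. Examples

In this section, we test the bounds on periodic patterns, for which exact calculation is possible. Let $\mathcal L$ be the integer lattice if $d=1$, and the triangular lattice with unit spacing if $d=2$. On the line, $V_2$ is uniform on $[1,2]$, so $EU_2^*=\log2$. By Theorems 1 and 2, $\mathcal L$ attains $b_{d,2}$ in both dimensions.

Replace each point of $\mathcal L$ by a translate of a fixed cluster of $k-1$ events lying within distance $\epsilon$ of it. The density is multiplied by $k-1$. The new distance $D_k$ differs by at most $\epsilon$ from the lattice distance $D_2^{\mathcal L}\ge1/2$. Letting $\epsilon\to0$ gives $b_{d,k}\le b_{d,2}$ for $d=1,2$. With Theorems 1–3, this proves the following result, which is summarized in Table 1.

**Corollary 1.** *For every $k\ge2$, $b_{1,k}=\log2$ and $2-2\log2\le b_{2,k}\le h$. In particular, $b_{d,k}$ is not monotone in $d$.*

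**Table 1.** Bounds for the worst ratio $b_{d,k}$ of the mean estimate to the true density. Bold values mark the cases in which the bounds coincide.

| Dimension | Order | Lower bound | Upper bound | Pattern for the upper bound |
|---|---|---|---|---|
| $1$ | $k\ge2$ | **0.6931…** | **0.6931…** | Clusters on the integers |
| $2$ | $k=2$ | **0.6461…** | **0.6461…** | Triangular lattice |
| $2$ | $k\ge3$ | 0.6137… | 0.6461… | Clusters on the triangular lattice |
| Large $d$ | $k\ge2$ | $1-C\sqrt{(\log d)/d}$ | $1$ | Poisson |

The same patterns show that some loss of efficiency in Theorem 4 is unavoidable.

**Corollary 2.** *Let $d=1$ or $2$, and let $T_k$ be a convex combination of $U_3^*,\ldots,U_k^*$ whose Poisson variance is $\{1+o(1)\}\lambda^2/k$ as $k\to\infty$. Then $\limsup_k\inf ET_k/\lambda\le b_{d,2}$, where the infimum is over all patterns.*

**Proof.** Fix $0<\epsilon<1/4$ and let $m=\lfloor(1-\epsilon)k\rfloor$. The sum in (8) is at least $\Omega_m^2\{1/(m-2)-1/(k-2)\}$, so $\Omega_m\to0$.

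Replace each point of $\mathcal L$ by $m$ grid points within distance $\epsilon$ of it, with spacing $\sigma\ge c\epsilon m^{-1/d}$ for an absolute $c>0$. Comparing volumes gives $j\le(4D_j/\sigma)^d$ for $j\ge2$. Hence all the ratios $U_j^*/\lambda$ are bounded by a constant depending only on $\epsilon$, and the orders $j\le m$ contribute $o(1)$ to $ET_k/\lambda$.

For $m<j\le k$, we have $D_j\ge D_2^{\mathcal L}-\epsilon\ge(1-2\epsilon)D_2^{\mathcal L}$. Thus $EU_j^*/\lambda\le(k/m)(1-2\epsilon)^{-d}b_{d,2}$. Let $k\to\infty$ and then $\epsilon\to0$. □

The variance bound of Theorem 6 fails on the line. Let $k\ge4$ be even, and consider $2\mathbb Z\cup(2\mathbb Z+t)$ for $0<t\le1$. Here $\lambda=1$ and $k-2\le V_k\le k$. At $t=1$, $V_k$ is uniform on $[k-1,k]$, so $EU_k^*<1$. As $t\to0$, $V_k$ becomes uniform on $[k-2,k]$, and the limit of $EU_k^*$ exceeds one by Jensen's inequality. By continuity, some $t$ makes $U_k^*$ exactly unbiased, with variance at most $(k-2)^{-2}$.

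Finally, the mean has no upper bound in any dimension. If $k$ events are placed within distance $\epsilon$ of each point of $\mathbb Z^d$, then $EU_k^*$ is at least a constant times $\int_{\|x\|<1/2}(\|x\|+\epsilon)^{-d}dx$. This diverges as $\epsilon\to0$, while $\lambda=k$ stays fixed.

## 4. Conclusion and future research

In one and two dimensions, the conclusions of Kung et al. (2012) depend strongly on the pattern. The last neighbor can underestimate the density by more than 30% on average at every order. A nearly equally weighted combination reduces this to $O(k^{-1}\log k)$, at the price of asymptotically doubling the Poisson variance. In high dimensions, their Gamma model becomes an extreme case. No stationary pattern gives an appreciably smaller mean and, under the assumptions of Theorem 6, none gives a smaller limiting variance.

We have determined the planar constant only for $k=2$, and we conjecture that $b_{2,k}=h$ for all $k$. We do not know the true rate at which $b_{d,k}$ tends to one, or whether Theorem 6 holds for the mean squared error without the unbiasedness assumption. For $d=1,2$, it would also be useful to find the least factor by which a convex combination must inflate the Poisson variance to have vanishing downward bias. We have shown only that the factor two suffices and the factor one does not.
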